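\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\WS}{\textsf{WindowSort}}
\newcommand{\CS}{\textsf{CandidateSort}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\spn}{\operatorname{span}}

\title{Optimal Sorting from Rank Windows and Trusted Comparisons\\ using Expert Verifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many expert comparisons are needed to finish a ranking that a crowd has started. The crowd's work is summarized by an interval, or \emph{window}, of possible ranks for each of the $n$ elements, together with a partial order of trusted comparisons. We assume that the true ranking obeys this information, and we assume nothing about how the information was produced. If $N$ rankings obey it, then $\log_2 N$ expert verifications are necessary in the worst case.

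We give a deterministic polynomial-time algorithm, \WS, that uses $O(\log N)$ verifications on every such input, and $(1+o(1))\log_2 N$ verifications when $(\log N)/n\to\infty$. This extends the sorting bound of Kahn and Saks, and its polynomial-time version due to Kahn and Kim, from partial orders to partial orders with rank windows. The main step shows that, after preprocessing, a convex program that generalizes both graph entropy and matrix capacity is within a constant factor of $\log N$. The $O(\log N)$ bound becomes false if each window may contain one extra rank outside an interval.
\end{abstract}

\section{Introduction}

Rankings in peer grading, reviewing and crowdsourced evaluation are often built in two stages. Many cheap judgments first show roughly where each candidate belongs. An expert, whose time is scarce, then settles what remains. The basic question is how little of the expert's time is needed.

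Vitercik, Zampetakis and Zhang~\cite{VZZ} studied this question for a crowd that cannot distinguish candidates closer than a just noticeable difference (JND). Their algorithm, \CS, reads an earliest and a latest possible rank for each element from the crowd's answers. It then sorts with two heaps whose comparisons, called \emph{verifications}, are made by the expert. In their model it uses $O(k)$ verifications, where $k$ counts the close pairs on which the crowd shows no disagreement, and some inputs require $\Omega(k)$.

The rank bounds used by \CS{} make sense well beyond that model. A percentile estimate with a margin of error, a place in a tier and a confidence interval for a rank all confine an element to a window of ranks. So one would like to use the expert optimally for \emph{every} collection of windows. When the prior knowledge is instead a set of correct comparisons, a theorem of this kind is classical: if $N$ rankings remain possible, then $\Theta(\log N)$ further comparisons are necessary and sufficient~\cite{KS,KK}. For general sets of $N$ rankings, this is false~\cite{Fredman}.

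\subsection{Our Contribution}

We prove that $\Theta(\log N)$ verifications are necessary and sufficient for any correct combination of rank windows and comparisons, and we attain the bound in deterministic polynomial time. To our knowledge, the best previous bound for this problem was Fredman's general $\log_2 N+2n$, whose algorithm lists all $N$ rankings. We know of no earlier $O(\log N)$ bound, even for windows alone and with unlimited running time. The additive term matters here, because a good crowd should leave far fewer than $n$ questions for the expert.

\subsubsection{Our Model}

An unknown ranking of $n$ elements is to be found from three sources.
\begin{description}
\item[Rank windows.] Each element comes with an interval that contains its true rank.
\item[Trusted comparisons.] We are given a partial order that the true ranking extends. It may record comparisons that the crowd found obvious, or earlier work by the expert.
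\item[Verifications.] The expert correctly compares any two elements we choose, at unit cost.
\end{description}
We write $N$ for the number of rankings that obey the windows and the trusted comparisons. An algorithm must be correct on all $N$ of them, and optimality always refers to this requirement.

\subsubsection{Our Results}

\begin{enumerate}
\item \textbf{Optimal sorting.} Theorem~\ref{thm:main} shows that \WS{} finds the true ranking in polynomial time with
\[
\log_2 N+O\big(\min\{\log N,\sqrt{n\log N}\}\big)
\]
verifications. This is within a constant factor of the optimum for every input, and within a factor $1+o(1)$ when $(\log N)/n\to\infty$.
\item \textbf{An estimate for $\log N$.} Theorem~\ref{thm:potential} shows that, on suitably preprocessed inputs, the value of an explicit convex program lies between $\log_2N$ and $19\log_2N$. Hence the expert's worst-case workload can be estimated within a constant factor before any question is asked.
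\item \textbf{JND models.} When the crowd gives rank estimates with known tolerances and only correct comparisons, \WS{} is optimal up to a constant factor for every data set. In the adversarial model of~\cite{VZZ}, Corollary~\ref{cor:jnd} recovers the $O(k)$ bound and exhibits inputs with $k=\Theta(n^2)$ on which no verification is used.
\end{enumerate}
Section~\ref{sec:lb} shows that the windows must be intervals. If one extra rank may be added to each window, then $n-1$ verifications can be necessary although $N=n$.

\subsection{Related Work}

Ajtai, Feldman, Hassidim and Nelson~\cite{AFHN} and Acharya et al.~\cite{AFJOS} study approximate sorting under JND noise with no expert. Bai and Coester~\cite{BC} sort exactly from predicted ranks or unreliable comparisons. Their predictions may be wrong, so at least $n-1$ exact comparisons are always needed. The setting of~\cite{VZZ}, where reliable rank bounds allow a sublinear number of verifications, is our starting point.

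Sorting under a known partial order goes back to Fredman~\cite{Fredman}. Kahn and Saks~\cite{KS} proved the $O(\log N)$ bound by finding a comparison that splits the linear extensions in a balanced way. Kahn and Kim~\cite{KK} achieved it in polynomial time using graph entropy. Cardinal et al.~\cite{CFJJM} removed the ellipsoid method and also obtained $(1+\varepsilon)\log_2N+O_\varepsilon(n)$ comparisons. Recent work optimizes the running time~\cite{HHIRTT,HRR,Rutschmann}. The closest result to ours is due to Berendsohn~\cite{Berendsohn}, who extends the $O(\log N)$ bound to antimatroids. This covers a partial order with only the lower ends of the windows or, by symmetry, only the upper ends. It does not cover both ends at once, and dropping either end can increase $\log N$ exponentially (Proposition~\ref{prop:relax}).

Permutations with interval restrictions have been studied in statistics and in random sampling~\cite{DGH,DJM}. They are counted by a permanent, which matrix scaling approximates within a factor $e^n$~\cite{LSW}. That accuracy is not enough when $\log N$ is much smaller than $n$.

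We borrow several ideas. The heap of candidates appears in~\cite{VZZ,HHIRTT}, and~\cite{HHIRTT} combines it with exponential search along a long chain. Converting an entropy optimizer into real intervals comes from work on partial orders by Cardinal et al.~\cite{CFJJM}. We count matchings with Gurvits's consequence~\cite{Gurvits} of Schrijver's inequality~\cite{Schrijver}. The new ingredients are a potential with one antichain term per rank, a nonuniform clock that turns its optimizer into a doubly stochastic matrix, and the arguments that remove the additive $O(n)$ from both the counting and the algorithm.

\section{Model}\label{sec:model}

We write $\log$ for the binary logarithm and $[s,t]$ for an interval of integers, with $[n]=[1,n]$. All implied constants are absolute. A \emph{ranking} of an $n$-element set $V$ is a bijection $V\to[n]$. The true ranking is $\sigma$, and $x<y$ means $\sigma(x)<\sigma(y)$. A verification reveals whether $x<y$.

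\begin{definition}
An \emph{instance} $\I$ consists of a strict partial order $\prec$ on $V$ and a window $W_x=[a_x,b_x]\subseteq[n]$ for each $x\in V$. A ranking $\pi$ is \emph{consistent} if $\pi(x)\in W_x$ for all $x$, and $\pi(x)<\pi(y)$ whenever $x\prec y$. The number of consistent rankings is $N=N(\I)$.
\end{definition}

The algorithm is given $\I$ and is promised that $\sigma$ is consistent. We first make some obvious deductions from $\I$. Windows are always counted with multiplicity.

\begin{definition}
An instance is \emph{reduced} if the following hold.
\begin{enumerate}
\item[(R1)] If $x\prec y$, then $a_x<a_y$ and $b_x<b_y$.
\item[(R2)] If $x\ne y$ and $b_x\le a_y$, then $x\prec y$.
\item[(R3)] Every nonempty interval $L\subsetneq[n]$ contains fewer than $|L|$ windows.
\end{enumerate}
\end{definition}

An interval that violates (R3) is always filled by the same elements, so it can be split off. This gives the following lemma, proved in Appendix~\ref{app}.

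\begin{lemma}[Reduction]\label{lem:reduce}
Given $\I$ with $N\ge1$, one can compute in polynomial time, without verifications, partitions $(V_i)$ of $V$ and $(S_i)$ of $[n]$, and a reduced instance $\I_i$ on each $V_i$, with the following property. A ranking is consistent with $\I$ if and only if, for every $i$, it maps $V_i$ onto $S_i$ and the order it induces on $V_i$ is consistent with $\I_i$. In particular, $N(\I)=\prod_iN(\I_i)$.
\end{lemma}

Our algorithm is guided by positive weights on the elements.

\begin{definition}
For weights $w\in\mathbb{R}_{>0}^V$, let $M_p=M_p(w)$ be the largest total weight of an antichain of $\prec$ whose windows all contain the rank $p$. The \emph{potential} of $w$ is
\[
\Phi(w)=\sum_{p=1}^n\log M_p-\sum_{x\in V}\log w_x .
\]
\end{definition}

If every window is $[n]$, then $\inf\Phi$ is $n$ times the entropy of the incomparability graph, as used in~\cite{KK}. If $\prec$ is empty, it is the logarithm of the capacity of the element--rank incidence matrix, the quantity computed by matrix scaling.

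The following crowd models give rise to instances. They are used only in Section~\ref{sec:jnd}.

\paragraph{Graded model.} A worker either estimates the rank of an element to within a known tolerance, or reports a correct comparison. Workers may decline any task, and a refusal carries no information. Intersecting the estimates for each element gives an instance whose consistent rankings are exactly those that the reports allow.

\paragraph{Adversarial and JND models.} In the adversarial model of~\cite{VZZ}, each pair is joined either by one directed edge, called \emph{simple}, or by a two-cycle. A parameter $\nu$ with $2\nu<n$ is known. Initially every simple edge points from the larger element to the smaller one, and the element of rank $i$ has two-cycles with exactly $\min\{i-1,\nu\}$ smaller and $\min\{n-i,\nu\}$ larger elements. (There are two parameters in~\cite{VZZ}, but counting two-cycles from both ends shows that they are equal.) An adversary then turns $k$ two-cycles into simple edges of either direction. The JND model analyzed in~\cite{VZZ} is the case where pairs at rank distance at most $\nu$ receive $r$ independent uniformly random answers, so that $\mathbb{E}[k]\le n\nu2^{1-r}$.

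\section{Results}

Section~\ref{sec:alg} presents \WS{} and bounds its cost by the potential. Section~\ref{sec:potential} bounds the potential by $O(\log N)$ and deduces the main theorem. Section~\ref{sec:jnd} returns to the crowd models, and Section~\ref{sec:lb} gives lower bounds.

\subsection{\WS{} Algorithm}\label{sec:alg}

\WS{} applies Lemma~\ref{lem:reduce} and runs Algorithm~\ref{alg} on each part with at least two elements. In this subsection the instance is therefore reduced and $n\ge2$. Let $x_p$ be the element of true rank $p$. The algorithm outputs $x_p$ in \emph{round} $p$.

Once $x_1,\dots,x_{p-1}$ are known, a remaining element $y$ is a \emph{candidate} for round $p$ if $a_y\le p$ and all its $\prec$-predecessors are among $x_1,\dots,x_{p-1}$. Let $C_p$ be the set of candidates, with $C_0=\emptyset$. Then $x_p=\min C_p$ and $C_p\setminus\{x_p\}\subseteq C_{p+1}$. The set $C_p$ is an antichain, and each $y\in C_p$ has $a_y\le p\le\sigma(y)\le b_y$. Hence, for all weights $w$,
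\begin{equation}\label{eq:load}
\sum_{y\in C_p}w_y\le M_p .
\end{equation}
We call the members of $F_p=C_p\setminus C_{p-1}$ \emph{fresh}. The other candidates wait in a heap $H$ from which heavy elements are cheap to delete.

We cannot afford a verification in every round, so we handle stretches of rounds together. Suppose $F_p=\{y_p\}$. Having defined $y_p,\dots,y_i$, pretend that they are $x_p,\dots,x_i$. If round $i+1$ would then have exactly one fresh candidate, call it $y_{i+1}$, and otherwise stop. The resulting sequence $y_p,\dots,y_q$ is the \emph{run} at $p$. It is computed without verifications. The algorithm then finds where the minimum of $H$ interrupts the run.

\begin{algorithm}[ht]
\caption{\WS{} on a reduced instance with $n\ge2$}\label{alg}
\begin{algorithmic}
\State Compute weights $w$ by Lemma~\ref{lem:weights}, and set $B\gets\big\lceil\sqrt{1+\lceil\Phi(w)\rceil/n}\,\big\rceil$
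\State Let $H$ be an empty heap from Lemma~\ref{lem:heap} with parameter $B$, and set $p\gets1$
\While{$p\le n$}
  \If{$|F_p|=1$}
    \State Compute the run $y_p,\dots,y_q$
    \If{$H$ is empty or $y_q<\min H$}
      \State $j\gets q+1$
    \Else
      \State Find the least $j\in[p,q]$ with $y_j>\min H$ by doubling search from $p$
    \EndIf
    \State Output $y_p,\dots,y_{j-1}$ and set $p\gets j$
  \EndIf
  \If{$p\le n$} \Comment{Round $p$ is a \emph{heap round}}
    \State Insert $F_p$ into $H$, delete and output $\min H$, and set $p\gets p+1$
  \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

The doubling search~\cite{BY} uses $O(1+\log(1+j-p))$ verifications. The other two subroutines are described by the next lemmas, which are proved in Appendix~\ref{app}.

\begin{lemma}[Weights]\label{lem:weights}
For a reduced instance, positive integer weights $w$ with $\Phi(w)\le\inf\Phi+1$ can be computed in deterministic polynomial time.
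\end{lemma}

\begin{lemma}[Weighted heap]\label{lem:heap}
For every integer $B\ge1$ there is a deterministic polynomial-time min-heap for elements of known positive integer weight with the following guarantee. Reading the minimum is free. Suppose that, starting from an empty heap, we make $h$ insertions and $h$ deletions of the minimum. Suppose also that just before the $i$-th deletion, the total weight in the heap is at most $2^{c_i}$ times the weight of the deleted element. Then at most $(1+2/B)\sum_ic_i+O(Bh)$ verifications are used.
\end{lemma}

\begin{theorem}[Correctness of \WS]\label{thm:correct}
Algorithm~\ref{alg} outputs $x_1,\dots,x_n$. In every heap round $p$, either $x_p\notin F_p$ or $|F_p|\ge2$.
\end{theorem}

\begin{proof}
We maintain the invariant that $x_1,\dots,x_{p-1}$ have been output and $H=C_p\setminus F_p$. A heap round preserves it, because $x_p=\min C_p$.

Consider a run $y_p,\dots,y_q$. Its members are distinct, have not been output, and are not in $H$. Let $j^*$ be the least index with $y_{j^*}\ne x_{j^*}$, or $q+1$ if there is none. For $p\le i\le\min\{j^*,q\}$ we have $F_i=\{y_i\}$ and $C_i=H\cup\{y_i\}$. If $H$ is empty, this forces $j^*=q+1$. Otherwise let $u=\min H$. For $i<j^*$ we have $y_i=x_i<u$. If $j^*\le q$, then $x_{j^*}=u$. In that case no $y_i$ with $i\ge j^*$ is among $x_1,\dots,x_{j^*}$, so all these elements exceed $u$. Thus the algorithm finds $j=j^*$, and the invariant is preserved.

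A heap round $p$ with $|F_p|=1$ can only follow a search that ended with $j\le q$, and then $x_p=u\notin F_p$. If $F_p$ is empty, then $x_p\notin F_p$ trivially.
\end{proof}

We charge the verifications to two quantities.

\begin{definition}
The \emph{cost} of round $p$ is $c_p=\log(M_p/w_{x_p})$. For $p<n$, its \emph{variation} is $v_p=|\log M_{p+1}-\log M_p|$.
\end{definition}

By \eqref{eq:load}, $c_p\ge0$, and clearly $\sum_pc_p=\Phi(w)$. Property (R3) implies that the potential also controls the variation.

\begin{lemma}\label{lem:variation}
For a reduced instance and any weights $w$,
\[
\sum_{p<n}v_p\le2\Phi(w)\qquad\text{and}\qquad\log\frac{\max_xw_x}{\min_xw_x}\le\Phi(w).
\]
\end{lemma}

\begin{proof}
For real $t$, let $L_t=\{p:\log M_p>t\}$, $E_t=\{x:\log w_x>t\}$ and $D(t)=|L_t|-|E_t|$. Then $\Phi(w)=\int_{\mathbb{R}}D(t)\,dt$. A single element is an antichain, so $W_x\subseteq L_t$ for every $x\in E_t$. As $W_x$ is an interval, it lies in one maximal interval of $L_t$.

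If $L_t\ne[n]$, then (R3) shows that $D(t)$ is at least the number of maximal intervals of $L_t$. If $L_t=[n]$, then $D(t)=|V\setminus E_t|\ge0$. In both cases, at most $2D(t)$ indices $p<n$ have exactly one of $p,p+1$ in $L_t$. Integrating over $t$ gives the first inequality. Also, $D(t)\ge1$ in both cases whenever $\emptyset\ne E_t\ne V$. This gives the second.
\end{proof}

\begin{prop}\label{prop:cost}
Let $\Phi=\Phi(w)$. Algorithm~\ref{alg} uses at most $(1+2/B)\Phi+O(B\min\{n,\Phi\})$ verifications.
\end{prop}

\begin{proof}
\emph{Number of heap rounds.} Call $x_{p+1}$ \emph{delayed} if it belongs to $C_p$. In that case \eqref{eq:load} gives $w_{x_p}+w_{x_{p+1}}\le M_p$, so one of these two weights is at most $M_p/2$. Therefore $c_p\ge1$ or $c_{p+1}+v_p\ge1$. By Lemma~\ref{lem:variation}, the number of delayed elements is at most $\sum_{p<n}(c_p+c_{p+1}+v_p)\le4\Phi$.

By Theorem~\ref{thm:correct}, in a heap round either $x_p$ is delayed, or $|F_p|\ge2$ and so $F_p$ contains a delayed element. The sets $F_p$ are disjoint. Hence the number $h$ of heap rounds is at most $\min\{n,8\Phi\}$.

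\emph{The heap.} There are $h$ deletions, and therefore $h$ insertions. Just before the deletion in round $p$, the heap holds $C_p$, whose weight is at most $2^{c_p}w_{x_p}$. By Lemma~\ref{lem:heap}, the heap uses at most $(1+2/B)\Phi+O(Bh)$ verifications.

\emph{The runs.} A run needs verifications only if $H$ is nonempty, and then a heap round follows it. So there are at most $h$ such runs. Each costs $O(1)$, plus $O(\log\ell)$ if a doubling search is made and ends with $\ell=j-p\ge1$. Consider such a search, and let $u=x_j$ and $s=c_j+v_p+\dots+v_{j-1}$. For $p\le i<j$, both $x_i$ and $u$ lie in $C_i$, and $M_i\le2^sw_u$. Thus
\[
c_i\ge-\log\Big(1-\frac{w_u}{M_i}\Big)\ge\frac{w_u}{M_i}\ge2^{-s}.
\]
Summing gives $\ell\le2^s\sum_{i=p}^{j-1}c_i$. Since $\log t\le t$ for $t>0$,
\[
\log\ell\le\sum_{i=p}^{j}c_i+\sum_{i=p}^{j-1}v_i .
\]
The intervals $[p,j]$ of different searches are disjoint. So the sum of $\log\ell$ over all searches is at most $3\Phi$, and it is also at most $\sum\ell\le n$. The runs therefore use $O(\min\{n,\Phi\})$ verifications.
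\end{proof}

\subsection{Bounding the Potential}\label{sec:potential}

It remains to show that the least potential is $O(\log N)$. We first give each rank a duration and each element an interval of real time, in such a way that every rank is occupied exactly once on average. For a real interval $J$, we write $|J|$ for its length.

\begin{lemma}[Clock]\label{lem:clock}
For every reduced instance there are reals $0=T_0<T_1<\dots<T_n$ and nonempty open intervals $J_x$, $x\in V$, such that the following hold with $Z_p=(T_{p-1},T_p)$.
\begin{enumerate}
\item[(i)] $J_x\subseteq(T_{a_x-1},T_{b_x})$, and $J_x$ lies entirely to the left of $J_y$ whenever $x\prec y$.
\item[(ii)] The matrix $A_{xp}=|J_x\cap Z_p|/|J_x|$ is doubly stochastic.
\item[(iii)] The weights $w_x=1/|J_x|$ satisfy $M_p(w)\le1/|Z_p|$ for all $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a nonempty chain $K$ of $\prec$, let $a_K$ be the lower end of the window of its least element, and $b_K$ the upper end of the window of its greatest element. By (R1), $\spn K=[a_K,b_K]$ contains the window of every member of $K$. Given numbers $\lambda_K\ge0$, put
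\[
w_x=\sum_{K\ni x}\lambda_K,\qquad U_p=\sum_{K:\,p\in\spn K}\lambda_K,\qquad\Psi(\lambda)=\sum_p\ln U_p-\sum_x\ln w_x ,
\]
where we only allow $\lambda$ for which all $w_x$ are positive. An antichain whose windows all contain $p$ meets each chain at most once, and it meets only chains whose span contains $p$. Hence $M_p(w)\le U_p$. By Lemma~\ref{lem:variation}, $\Psi(\lambda)\ge\ln(\max w/\min w)$.

The function $\Psi$ is invariant under scaling $\lambda$. On the simplex $\sum_K\lambda_K=1$ we have $\max w\ge1/n$, so $\Psi\le t$ implies $\min w\ge e^{-t}/n$. The sublevel sets in the simplex are therefore compact, and $\Psi$ has a global minimizer $\lambda$. Differentiating in $\lambda_K$ at this point gives
\begin{equation}\label{eq:kkt}
\sum_{x\in K}\frac1{w_x}\le\sum_{p\in\spn K}\frac1{U_p}\quad\text{for every chain }K,\text{ with equality if }\lambda_K>0 .
\end{equation}
Set $T_p=\sum_{i\le p}1/U_i$. Define
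\[
f_x=\max\Big\{T_{a_K-1}+\sum_{y\in K}\frac1{w_y}\;:\;K\text{ is a chain with greatest element }x\Big\},
\]
and let $J_x=(f_x-1/w_x,\,f_x)$. Then (iii) holds.

The chain $\{x\}$ shows that $f_x-1/w_x\ge T_{a_x-1}$, and \eqref{eq:kkt} shows that $f_x\le T_{b_x}$. If $x\prec y$, appending $y$ to a chain that attains $f_x$ shows that $f_y-1/w_y\ge f_x$. This proves (i).

Suppose $\lambda_K>0$. The intervals $J_x$ with $x\in K$ are disjoint and lie in $(T_{a_K-1},T_{b_K})$. By the equality in \eqref{eq:kkt}, they cover all but finitely many points of that interval. So for all but finitely many $t\in Z_p$,
\[
\sum_{x:\,t\in J_x}w_x=\sum_K\lambda_K\,\big|\{x\in K:t\in J_x\}\big|=U_p .
\]
Integrating over $Z_p$, which has length $1/U_p$, gives $\sum_xA_{xp}=1$. The rows of $A$ sum to $1$ by (i).
\end{proof}

Fix such intervals, and let $R_x=\{p:A_{xp}>0\}$. By (i), $R_x$ is a subinterval of $W_x$, and $x\prec y$ implies $\max R_x\le\min R_y$. Since a ranking is injective, we conclude that
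\begin{equation}\label{eq:support}
\text{every ranking $\pi$ with $\pi(x)\in R_x$ for all $x$ is consistent.}
\end{equation}
Thus $N$ is at least the permanent of the support of $A$. General permanent bounds lose a constant factor per row, which would put an additive $O(n)$ in our estimate. To avoid this, we show that all but $O(\log N)$ of the intervals $J_x$ are pairwise disjoint. We need two rankings, one in which elements have room to move down and one in which they have room to move up. The first step of the next proof is a form of the dragon marriage argument; see~\cite{Postnikov}.

\begin{lemma}\label{lem:two}
Let $m\ge2$. Let $m$ elements have nonempty intervals $R_x\subseteq[m]$, such that every nonempty interval $L\subsetneq[m]$ contains fewer than $|L|$ of them. Then there are rankings $\pi^+$ and $\pi^-$ such that, for every $x$, both $\pi^+(x)$ and $\pi^-(x)$ lie in $R_x$, and
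\begin{enumerate}
\item[(a)] $\pi^+(x)-1\in R_x$ unless $\pi^+(x)=1$;
\item[(b)] $\pi^-(x)+1\in R_x$ unless $\pi^-(x)=m$;
\item[(c)] $\pi^+(x)\le\pi^-(x)+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The hypothesis implies that every $R_x$ has at least two ranks, and that some element $y_0$ has $1\in R_{y_0}$. We claim that the other elements can be labeled $y_1,\dots,y_{m-1}$ so that $\{i,i+1\}\subseteq R_{y_i}$. The admissible labels of an element form a nonempty interval. By Hall's theorem, it suffices to check that at most $t-s+1$ of these elements have all their admissible labels in a given interval $[s,t]\subseteq[m-1]$. Such elements have $R_x\subseteq[s,t+1]$. If $[s,t+1]\ne[m]$, the bound is the hypothesis. Otherwise it holds because $y_0$ was removed. This proves the claim. Setting $\pi^+(y_i)=i+1$ for $0\le i<m$ gives (a).

For $j\in[m-1]$, the $j$ intervals of $y_0,\dots,y_{j-1}$ cannot all lie in $[j]$. So some $i<j$ has $R_{y_i}\supseteq[i+1,j+1]\supseteq\{j,j+1\}$. Applying this repeatedly, starting from $j=m-1$, gives indices $0=i_0<i_1<\dots<i_d=m-1$ with
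\[
\{i_{e+1},\,i_{e+1}+1\}\subseteq R_{y_{i_e}}\qquad(0\le e<d).
\]
Set $\pi^-(y_{i_e})=i_{e+1}$ for $e<d$, set $\pi^-(y_{m-1})=m$, and set $\pi^-(y_i)=i$ for all other $i$. This is a ranking that satisfies (b). It satisfies (c) because $\pi^-(y_i)\ge i$ for all $i$.
\end{proof}

\begin{lemma}[Few overlaps]\label{lem:overlap}
There is a set $X\subseteq V$ with $|X|\le6\log N$ such that the intervals $J_x$ with $x\notin X$ are pairwise disjoint.
\end{lemma}

\begin{proof}
Join each element $x$ to the ranks in $R_x$, and call the connected components of this bipartite graph \emph{blocks}. Since $A$ is doubly stochastic, a block has equally many elements and ranks. Its ranks form an interval. A nonempty proper subinterval $L$ of these ranks contains fewer than $|L|$ of the sets $R_x$. Otherwise those rows of $A$ would use all the mass of the columns in $L$, and the block would be disconnected.

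Apply Lemma~\ref{lem:two} in each block with at least two elements, and give every remaining element its only rank. This yields rankings $\pi^+$ and $\pi^-$ of $V$, which are consistent by \eqref{eq:support}.

Call two elements \emph{exchangeable} in a consistent ranking if their ranks are consecutive and swapping them gives a consistent ranking. Disjoint exchangeable pairs can be swapped independently. The exchangeable pairs of one ranking form a union of paths, and a path with $t\ge2$ vertices has $\lfloor t/2\rfloor\ge t/3$ disjoint edges. So at most $3\log N$ elements belong to an exchangeable pair of that ranking. Let $X$ consist of the elements that belong to an exchangeable pair of $\pi^+$ or of $\pi^-$. Then $|X|\le6\log N$.

Let $x\notin X$ lie in a block with at least two elements. If $\pi^+(x)+1\in R_x$, then by (a) and \eqref{eq:support}, $x$ is exchangeable with the next element of $\pi^+$. Hence $\pi^+(x)=\max R_x$. In the same way, (b) gives $\pi^-(x)=\min R_x$. By (c), and since $|R_x|\ge2$, the set $R_x$ has exactly two ranks.

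Now suppose that distinct $x,y\notin X$ have intersecting intervals $J_x$ and $J_y$. These intervals are open, so $R_x$ and $R_y$ intersect, and the previous paragraph applies to both elements. Also $R_x\ne R_y$, because $\pi^+(x)\ne\pi^+(y)$. We may thus assume that $R_x=\{p-1,p\}$ and $R_y=\{p,p+1\}$. By Lemma~\ref{lem:clock}(i), $x$ and $y$ are incomparable, so (R2) gives $b_x>a_y$. Since $a_y\le p\le b_x$, there are two cases.

If $b_x\ge p+1$, then $x$ and $y$ are exchangeable in $\pi^+$, where they have ranks $p$ and $p+1$. If $a_y\le p-1$, they are exchangeable in $\pi^-$, where they have ranks $p-1$ and $p$. Both cases contradict $x\notin X$.
\end{proof}

Let $\varphi(t)=-t\ln t+(1-t)\ln(1-t)$, with $0\ln0=0$. We use the following theorem of Gurvits~\cite{Gurvits}, which rests on Schrijver's inequality~\cite{Schrijver}. If $Q$ is a square $0/1$ matrix and $A$ is a doubly stochastic matrix that vanishes wherever $Q$ does, then
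\begin{equation}\label{eq:bethe}
\ln\operatorname{per}Q\ge\sum_{x,p}\varphi(A_{xp}).
\end{equation}

\begin{theorem}[Potential bound]\label{thm:potential}
In a reduced instance, all weights satisfy $\Phi(w)\ge\log N$, and some weights satisfy
\[
\Phi(w)\le\log N+(\log e)\min\{n,\,12\log N\}\le19\log N .
\]
\end{theorem}

\begin{proof}
For the lower bound, build a random sequence by choosing a candidate in each round with probability proportional to its weight, stopping if there is none. Inequality \eqref{eq:load} holds along every consistent ranking. So each such ranking is produced with probability at least $\prod_xw_x/\prod_pM_p=2^{-\Phi(w)}$, and $N\le2^{\Phi(w)}$.

For the upper bound, take the weights of Lemma~\ref{lem:clock}, and let $\theta_{xp}=|J_x\cap Z_p|/|Z_p|\le1$. By (iii) and (ii),
\[
\Phi(w)\ln2\le\sum_x\ln|J_x|-\sum_p\ln|Z_p|=\sum_x\eta_x,\qquad\text{where }\eta_x=\sum_{p\in R_x}A_{xp}\ln\frac{\theta_{xp}}{A_{xp}} .
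\]
Put $g_x=\sum_p\varphi(A_{xp})$. Each $g_x$ is nonnegative by Lemma~\ref{lem:phi}, and $\sum_xg_x\le\ln N$ by \eqref{eq:support} and \eqref{eq:bethe}. We bound $\eta_x$ in two ways. Since $\theta_{xp}\le1$ and $-(1-t)\ln(1-t)\le t$,
\begin{equation}\label{eq:first}
\eta_x\le-\sum_pA_{xp}\ln A_{xp}\le g_x+1 .
\end{equation}
Since $\ln t\le t-1$,
\begin{equation}\label{eq:second}
\eta_x\le\Big(\sum_p\theta_{xp}\Big)-1 .
\end{equation}
Summing \eqref{eq:first} over all elements gives $\sum_x\eta_x\le\ln N+n$.

Now let $X$ be the set from Lemma~\ref{lem:overlap}. Summing \eqref{eq:first} over $X$ gives at most $\ln N+|X|$. The intervals outside $X$ are disjoint, so $\sum_{x\notin X}\theta_{xp}\le1$ for every $p$. Summing \eqref{eq:second} over $V\setminus X$ therefore gives at most $n-(n-|X|)=|X|$. Altogether,
\[
\sum_x\eta_x\le\ln N+2|X|\le\ln N+12\log N .
\]
Dividing both bounds by $\ln2$ finishes the proof, as $1+12\log e<19$.
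\end{proof}

\begin{theorem}[Upper bound for every instance]\label{thm:main}
Let $\I$ be an instance with $n$ elements and $N$ consistent rankings, one of which is the true ranking. \WS{} finds the true ranking in deterministic polynomial time using at most
\[
\log N+O\big(\min\{\log N,\sqrt{n\log N}\}\big)
\]
verifications. Moreover, a number between $\log N$ and $20\log N$ can be computed in polynomial time without verifications.
\end{theorem}

\begin{proof}
Correctness follows from Lemma~\ref{lem:reduce} and Theorem~\ref{thm:correct}. The running time is polynomial by Lemmas~\ref{lem:reduce}, \ref{lem:weights} and~\ref{lem:heap}.

First suppose that $\I$ is reduced and $n\ge2$. By (R3) applied to $[2,n]$, at least two elements have $a_x=1$. By (R1) they have no predecessors, so $|C_1|\ge2$. Thus $\Phi(w)\ge c_1>0$ for all weights, and Theorem~\ref{thm:potential} forces $N\ge2$. The computed weights therefore satisfy
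\[
\log N\le\Phi(w)\le\min\{20\log N,\ \log N+O(n)\}.
\]
If $\log N\le n$, then $B=O(1)$, and Proposition~\ref{prop:cost} gives $O(\log N)$ verifications. If $\log N>n$, then $B=\Theta(\sqrt{(\log N)/n})$, and it gives
\[
\log N+O\big(n+(\log N)/B+Bn\big)=\log N+O\big(\sqrt{n\log N}\big).
\]

In general, let the parts from Lemma~\ref{lem:reduce} have $n_i$ elements and $N_i$ consistent rankings. Parts with one element cost nothing. We have $\sum_i\log N_i=\log N$, and the Cauchy--Schwarz inequality gives $\sum_i\sqrt{n_i\log N_i}\le\sqrt{n\log N}$. This proves the bound. The sum of the potentials of the parts is the required estimate.
\end{proof}

\subsection{JND Models}\label{sec:jnd}

In the graded model, the instance captures all the information in the reports. Theorem~\ref{thm:main} and Theorem~\ref{thm:lb} below therefore show that \WS{} is optimal up to a constant factor for every set of reports.

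In the adversarial model, let $d_{in}(x)$ and $d_{out}(x)$ count the simple edges entering and leaving $x$ in the crowd's graph $G$. Let $\I_G$ be the instance with no trusted comparisons and with
\[
a_x=\max\{1,\,n-\nu-d_{in}(x)\},\qquad b_x=\min\{n,\,\nu+1+d_{out}(x)\}.
\]
These are the rank bounds behind \CS.

\begin{corollary}\label{cor:jnd}
Let $G$ come from the adversarial model with $2\nu<n$ and $k$ changed two-cycles. Then \WS{} on $\I_G$ finds the true ranking with $O(\log N(\I_G))$ verifications, and
\[
\log N(\I_G)\le n\log(1+2k/n)=O(k).
\]
For $n=4\nu+2$, there is such a graph with $k=\nu(\nu+1)/2$ and $N(\I_G)=1$.
\end{corollary}

\begin{proof}
Let $e_{in}(x)$ and $e_{out}(x)$ count the changed edges entering and leaving $x$. Each of these sums to $k$ over all $x$. By the definition of the model,
\[
n-\nu-d_{in}(x)=\min\{\sigma(x),n-\nu\}-e_{in}(x),\qquad \nu+1+d_{out}(x)=\max\{\sigma(x),\nu+1\}+e_{out}(x).
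\]
So $\sigma$ is consistent with $\I_G$, and Theorem~\ref{thm:main} applies.

To bound $N(\I_G)$, fill the ranks $p=1,\dots,\nu$ in increasing order. Rank $p$ has at most $|\{x:a_x\le p\}|-(p-1)=1+t_p$ options, where $t_p=|\{x:a_x\le p<\sigma(x)\}|$. Next fill the ranks $p=n,\dots,\nu+2$ in decreasing order. Here rank $p$ has at most $1+t_p$ options, where $t_p=|\{x:\sigma(x)<p\le b_x\}|$. The last rank is forced, and we set $t_{\nu+1}=0$. Since $\nu<n-\nu$, the two identities show that $x$ is counted at most $e_{in}(x)$ times in the first range and at most $e_{out}(x)$ times in the second. Hence $\sum_pt_p\le2k$, and $N(\I_G)\le\prod_p(1+t_p)\le(1+2k/n)^n$.

For the last claim, start with two-cycles between all pairs at rank distance at most $\nu$. Replace the $\nu(\nu+1)/2$ two-cycles between the lower and upper halves by correct simple edges. The lowest $\nu+1$ elements then have windows $[\sigma(x),\nu+1]$, which fixes their ranks. The other elements of the lower half have $b_x=\sigma(x)$, which fixes their ranks in increasing order. The upper half is symmetric.
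\end{proof}

Taking expectations recovers the $O(n\nu2^{-r})$ bound of~\cite{VZZ} for the JND model. In these two models, our optimality claim concerns algorithms that, like \CS, are correct on every ranking allowed by the windows. The full graph $G$ may exclude further rankings, and we make no optimality claim against algorithms that exploit this.

\subsection{Lower Bound}\label{sec:lb}

The standard counting argument shows that Theorem~\ref{thm:main} is tight on every instance.

\begin{theorem}\label{thm:lb}
For every instance, an algorithm that is always correct on all consistent rankings uses at least $\log N$ verifications in expectation on a uniformly random consistent ranking. This holds even if the algorithm is randomized and may ask arbitrary yes/no questions.
\end{theorem}

\begin{proof}
Fix the random choices. The answer sequences of the $N$ rankings form a binary prefix code, so their average length is at least $\log N$.
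\end{proof}

Next we show that the upper bound needs the windows to be intervals. Fredman~\cite{Fredman} observed that a set of $O(n)$ rankings can require $\Omega(n)$ comparisons. Such a set arises as soon as one extra rank is allowed.

\begin{prop}
Let element $j\in[n]$ be restricted to the ranks in $\{j-1,j,n\}\cap[n]$. Exactly $n$ rankings obey these restrictions, and every algorithm that is always correct uses at least $n-1$ verifications on one of them.
\end{prop}

\begin{proof}
If element $i$ takes rank $n$, then every $j<i$ must take rank $j$, and every $j>i$ must take rank $j-1$. Call this ranking $\sigma_i$. For indices $i<j$, element $i$ is above element $j$ only in $\sigma_i$. So when the truth is $\sigma_n$, each verification excludes at most one of the other $n-1$ rankings.
\end{proof}

Finally, Theorem~\ref{thm:main} does not follow by relaxing the instance to a partial order or an antimatroid in the natural way. Let $\prec^*$ consist of all comparisons on which the consistent rankings agree. A \emph{one-sided relaxation} keeps $\prec^*$ together with either the lower ends or the upper ends of the windows.

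\begin{prop}\label{prop:relax}
Let $m\ge1$.
\begin{enumerate}
\item There is an instance with $n=2m+1$ and $N=m+1$ whose one-sided relaxations each allow at least $2^m$ rankings.
\item There is a reduced instance with $n=2m$ and $N=2^{n-1}$ whose one-sided relaxations each allow at least $m!$ rankings.
\end{enumerate}
\end{prop}

\begin{proof}
For the first claim, give $z_j$ the window $\{2j\}$ and $y_j$ the window $[2j-1,2j+1]$ for $j\in[m]$. Give one more element $u$ the window $[n]$. The element $u$ can take any odd rank, and this choice forces the rest. If $u$ is first, each $y_j$ directly follows $z_j$. If $u$ is last, each $y_j$ directly precedes $z_j$. So $y_j$ and $z_j$ are incomparable in $\prec^*$. Swapping any of these $m$ pairs respects all lower ends in the first ranking, and all upper ends in the second.

For the second claim, take nested windows of sizes $2,3,\dots,n$, starting from $[m,m+1]$, and a second copy of $[n]$. Use no trusted comparisons. This instance is reduced. If we place the elements from the smallest window outward, each one except the last has two options, so $N=2^{n-1}$. Any two elements can both be placed in the smaller of their windows and then swapped, so $\prec^*$ is empty. All lower ends are at most $m$ and all upper ends exceed $m$. Dropping the upper ends thus lets us permute the top $m$ ranks freely, and dropping the lower ends does the same for the bottom $m$ ranks.
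\end{proof}

\section{Conclusion}

When prior knowledge consists of correct rank windows and correct comparisons, the number of verifications needed is $\Theta(\log N)$. Pairwise comparisons are then as useful as arbitrary yes/no questions, up to a constant factor, and they can be chosen in polynomial time.

We leave two questions open. Our proof is amortized, and it does not show that some single comparison always splits the consistent rankings in a constant ratio, as is true for partial orders~\cite{KS}. Also, our weights come from the ellipsoid method, and we do not know whether the running time can approach that of the best algorithms for partial orders~\cite{HHIRTT,HRR}.

\appendix
\section{Appendix}\label{app}

We begin with the preprocessing. Its first rule is standard in unit-time scheduling~\cite{GJST}.

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
If $x\prec y$, replace $a_y$ by $\max\{a_y,a_x+1\}$ and $b_x$ by $\min\{b_x,b_y-1\}$. If $x\ne y$ and $b_x\le a_y$, add $x\prec y$ and take the transitive closure. Neither rule changes the set of consistent rankings. This set is nonempty, so the windows stay nonempty and $\prec$ stays a strict partial order. After $O(n^2)$ changes, (R1) and (R2) hold.

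Suppose that $[s,t]$ violates (R3), and let $Y$ be the set of elements whose windows it contains. Since $N\ge1$, we have $|Y|=t-s+1$, and every consistent ranking maps $Y$ onto $[s,t]$. For each $y\notin Y$, intersect $W_y$ with $[t+1,n]$ if $y$ has a predecessor in $Y$, and with $[1,s-1]$ if it has a successor in $Y$. This preserves the consistent rankings. The relations between $Y$ and $V\setminus Y$ are now implied by the windows, so we can drop them.

The problem thus splits into an instance on $Y$ with ranks $[s,t]$ and an instance on $V\setminus Y$ with ranks $[n]\setminus[s,t]$. After we renumber each set of ranks in increasing order, the restricted windows are again intervals. We recurse on both instances. There are at most $n-1$ splits in total.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Write $w_x=2^{u_x}$. Each $\log M_p$ is a maximum of functions of the form $\log\sum_{x\in S}2^{u_x}$. Hence $\Phi$ is convex in $u$ and is $2n$-Lipschitz in the maximum norm. It is unchanged when a constant is added to all coordinates. Its value at $u=0$ is at most $n\log n$, so by Lemma~\ref{lem:variation} its infimum is attained in the real cube $[0,n^2]^n$.

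A maximum-weight antichain can be found in polynomial time, so $\Phi$ can be evaluated on this cube to any precision, in time polynomial in $n$ and the number of bits. The ellipsoid method minimizes a convex function with such an evaluation oracle, up to a prescribed additive error, in polynomial time. Both facts are in~\cite{GLS}. We thus obtain a point $u$ of the cube whose value is within $1/2$ of the infimum.

Choose integers $w_x$ with $16n\,2^{u_x}\le w_x\le16n\,2^{u_x}+2$. Apart from a common shift, this changes each coordinate of $u$ by at most $\log(1+1/(8n))\le1/(4n)$. So it changes $\Phi$ by at most $1/2$. The weights have $O(n^2)$ bits.
\end{proof}

The heap combines ordinary priority queues with a list of prefix minima, a device also used in~\cite{EJK}.

\begin{proof}[Proof of Lemma~\ref{lem:heap}]
Class $j$ consists of the elements with $2^{Bj}\le w_x<2^{B(j+1)}$. We keep each class in a priority queue of Elmasry, Jensen and Katajainen~\cite{EJK}. That queue uses $O(1)$ comparisons to insert or to find the minimum, and at most $\log s+O(1)$ comparisons to delete the minimum of $s$ elements. We store the minimum of each class.

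Call a nonempty class a \emph{record} if its minimum is smaller than every element of every lower class. We maintain the list of records. Their minima decrease as the index grows. The smallest element in the classes up to $j$ is the minimum of the highest record with index at most $j$. In particular, the overall minimum can be read for free.

To insert $x$ into class $j$, first compare it with the smallest element in the classes up to $j$. If $x$ is larger, the records do not change. If $x$ is smaller, or if those classes are empty, class $j$ becomes or remains a record. We then scan the higher records in increasing order, removing them from the list until one has a minimum smaller than $x$. Including the queue operation, an insertion costs $O(1)$ plus the number of records removed. It creates at most one record.

Now consider the $i$-th deletion, and let the deleted element lie in class $j$. The weight assumption implies that this class has at most $2^{c_i+B}$ elements. So its queue uses at most $c_i+B+O(1)$ verifications. The assumption also implies that at most $c_i/B+2$ classes of index at least $j$ are nonempty. We recompute their status in increasing order, with one verification each. This creates at most $c_i/B+2$ records, and lower classes are unaffected.

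No more records are removed than are created. The total cost is therefore at most
\[
O(h)+\sum_i\big(c_i+B+O(1)+2(c_i/B+2)\big)=(1+2/B)\sum_ic_i+O(Bh).\qedhere
\]
\end{proof}

The last lemma is known~\cite{Vontobel}. We include a short proof.

\begin{lemma}\label{lem:phi}
If $t_1,\dots,t_n\ge0$ sum to $1$, then $\sum_i\varphi(t_i)\ge0$.
\end{lemma}

\begin{proof}
We have $\varphi''(t)=1/(1-t)-1/t$ and $\varphi(0)=\varphi(1/2)=0$. So for $0\le t\le1/2$ the function $\varphi$ is concave, nonnegative and subadditive. This proves the claim when every $t_i$ is at most $1/2$. If instead $t_1>1/2$, say, then $\sum_{i\ge2}\varphi(t_i)\ge\varphi(1-t_1)=-\varphi(t_1)$.
\end{proof}

\end{document}
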